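\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\title{The Separation Probability of Gaussian Random Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of $k$ Gaussian weight vectors either keeps two convex classes apart or makes them overlap. The width at which one outcome gives way to the other is well known. We study how likely the rare outcome is. For $k=1$ this is the probability that a random hyperplane separates two sets, and for large $k$ it is the failure probability in the rare eclipse problem. We determine it up to absolute constants in the exponent, for every pair of linearly separable compact sets and on both sides of the transition. Below the transition it is governed by the covering numbers of a new object, the set of class differences that nearly cancel each other. Above the transition it is governed by coverings with cells of small mean width. As consequences, we obtain matching bounds for separation by a single random neuron and the optimal order of the projection dimension in the rare eclipse problem at every confidence level. We also show that a reweighted mean width captures the single-neuron exponent up to a logarithmic factor that does not depend on the dimension.
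\end{abstract}

\noindent\textbf{Keywords:} random neural networks, hyperplane separation, rare eclipse problem, convex cones, Gaussian mean width

\section{Introduction}

Dirksen, Genzel, Jacques, and Stollenwerk \cite{DGJS} proved that a wide enough two-layer ReLU network with random weights makes any two bounded classes at positive distance linearly separable. The size of their network is dictated by one number: the probability that a single Gaussian neuron separates two given sets. They single out the estimation of this number as a basic question, and they bound it from below in terms of a mean width and a margin. They also note that similar quantities appear in the \emph{rare eclipse problem} of Bandeira, Mixon, and Recht \cite{BMR}, which asks how many Gaussian measurements keep two convex sets disjoint with a prescribed confidence.

These questions are the two ends of the following problem.

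\begin{problem}\label{prob}
Let $\X^-,\X^+\subset\R^d$ be nonempty compact sets with disjoint convex hulls, and let $G_k\in\R^{k\times d}$ be a standard Gaussian matrix. Let $p_k$ be the probability that $G_k\X^-$ and $G_k\X^+$ are strictly linearly separable, and let $q_k=1-p_k$ be the probability of an eclipse.
\begin{quote}
Which geometric features of $\X^-$ and $\X^+$ determine $p_k$ and $q_k$ when these are small?
\end{quote}
\end{problem}

Both probabilities depend only on the \emph{difference cone}
\[
K:=\{tz : t\ge0,\ z\in\conv(\X^+-\X^-)\},
\]
because $p_k=\Prob(\ker G_k\cap K=\{0\})$. The cone $K$ is closed, convex, and pointed (it contains no line). Every nonzero cone with these properties arises in this way. Write $\B$ for the Euclidean unit ball and $w(T):=\E\sup_{x\in T}\ip gx$ for the Gaussian mean width, and put
\[
w_K:=w(K\cap\B),\qquad \omega:=1+w_K^2 .
\]
Up to an additive error of one, $\omega$ is the statistical dimension of $K$. A phase transition takes place at $k\approx\omega$ \cite{Gor88,ALMT}:
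\begin{equation}\label{eq:gordon}
p_k\le e^{-(w_K-\sqrt k)^2/2}\quad\text{if }k\le w_K^2,\qquad\quad
q_k\le e^{-(\sqrt{k-1}-w_K)^2/2}\quad\text{if }k\ge\omega .
\end{equation}
These inequalities do not answer Problem~\ref{prob}, and no function of $k$ and $\omega$ can. A planar wedge with opening angle $\pi-\varepsilon$ has $p_1=\varepsilon/\pi$, and one with opening angle $\varepsilon$ has $q_1=\varepsilon/\pi$, while $\omega\le3$ in both cases.

Our main result, Theorem~\ref{thm:main}, supplies the missing parameters. For all sets and all $k$,
\begin{equation}\label{eq:informal}
p_k=e^{O(k+\omega)}\inf_{r\ge1}\frac{r^{k-1}}{\N(D\cap r\B,1)},
\qquad
q_k=e^{O(k+\omega)}\inf_{r>0}\frac{\N_k(K\cap r\B)}{r^{k+1}} .
\end{equation}
Here $\N(\cdot,1)$ is the covering number by unit balls, $\N_k$ is the covering number by sets of diameter at most $1$ and mean width at most $\sqrt k$, and
\begin{equation}\label{eq:D}
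D:=\{x\in K : \|x+x'\|\le1\text{ for some }x'\in K\}
\end{equation}
is what we call the \emph{cancellation set} of $K$. Away from the transition, \eqref{eq:gordon} shows that the exponent of the rare outcome is already at least of the order of the error term in \eqref{eq:informal}. The exponent is therefore determined up to absolute constants.

We postpone the general statement to Section~\ref{sec:main} and begin with three results that need less notation. The setting of Problem~\ref{prob} is in force throughout.

\subsection{A First Case: Acute Configurations}

Call $K$ \emph{acute} if $\ip z{z'}\ge0$ for all $z,z'\in\X^+-\X^-$. In this case nothing can cancel, and $D=K\cap\B$.

\begin{theorem}[Acute configurations]\label{thm:acute}
If $K$ is acute, then $\log(e/p_k)\asymp\omega$ for all $1\le k\le(\omega+1)/2$.
\end{theorem}

For $k=1$, this explains the resemblance observed in \cite{DGJS}. If about $\omega$ Gaussian directions are needed to separate the classes jointly, then $e^{\Theta(\omega)}$ draws are needed before one direction separates them on its own.

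\subsection{Separation by a Single Neuron}

We now drop acuteness and add a bias, as in \cite{DGJS}. The hyperplane $H[g,\tau]$ is said to \emph{$t$-separate} $\X^-$ from $\X^+$ if $\ip gx+\tau\le-t$ on $\X^-$ and $\ip gx+\tau>t$ on $\X^+$.

\begin{theorem}[Single neuron]\label{thm:neuron}
There are absolute constants $c,C>0$ with the following property.

Let $\X^-,\X^+\subset R\B$, let $\mu>0$ be the distance between their convex hulls, and let $t\ge0$. Set
\[
\Lambda:=\omega+\log\N(D,1)+t^2/\mu^2 .
\]
Let $g$ be standard Gaussian, and let $\tau$ be independent of $g$ and uniform on $[-\lambda,\lambda]$, where $\lambda\ge CR\sqrt\Lambda$. Then
\[
\frac\mu\lambda\,e^{-C\Lambda}\ \le\ \Prob\big(H[g,\tau]\text{ $t$-separates $\X^-$ from $\X^+$}\big)\ \le\ C\,\frac\mu\lambda\,e^{-c\Lambda}.
\]
Moreover,
\begin{equation}\label{eq:crude}
\omega+\log\N(D,1)\lesssim\min\Big\{\frac{w^2(\X^+-\X^-)+R^2}{\mu^2},\ \omega\log\frac{4R}\mu\Big\}.
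\end{equation}
\end{theorem}

The first bound in \eqref{eq:crude} recovers \cite[Thm.~6]{DGJS}, without the logarithm in its exponent. The second shows that the earlier exponent can be far too large. For $t\le\mu$, the margin enters $\Lambda$ at most logarithmically once $\omega\le d+1$ is accounted for.

\subsection{The Role of the Mean Width}

Since the cone $K$ involves a convex hull, one may ask how much can be said with mean widths of the original difference set alone. Let $K^*:=\{y:\ip yx\ge0\text{ for all }x\in K\}$ be the dual cone. For $u\in\inter K^*$ set
\[
T_u:=\{x\in K:\ip ux\le1\},\qquad\text{so that}\qquad
w(T_u)=\E\sup_{z\in\X^+-\X^-}\frac{\ip gz_+}{\ip uz}.
\]
Thus $w(T_u)$ divides each difference $z$ by its own margin, where \eqref{eq:crude} divides all of them by the smallest one.

\begin{theorem}[Reweighted mean width]\label{thm:width}
Let $\ell:=\log(2/p_1)$ and
\[
\Gamma:=1+\inf_{u,\Sigma}\big\{w^2(\Sigma T_u)+\log\det\Sigma^{-1}\big\},
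\]
where $u$ ranges over the unit vectors in $\inter K^*$ and $\Sigma$ over the symmetric matrices with $0\prec\Sigma\preceq I$. Then
\[
\ell\lesssim\Gamma\lesssim\ell\log(e+\ell).
\]
If $K$ is acute, the same bounds hold with $\Sigma=I$ fixed. In that statement the logarithm is attained by $K=[0,\infty)^d$.
\end{theorem}

\begin{remark}[Persistence]
Let $(X_s)_{s\in S}$ be a centered Gaussian vector of any length, with unit variances and nonnegative covariances. Write $X_s=\ip g{z_s}$ and take $\X^+=\{z_s:s\in S\}$, $\X^-=\{0\}$. Then $\ell=-\log\Prob(X_s>0\text{ for all }s)$. With $\|\cdot\|_H$ the reproducing kernel norm of $X$, Theorem~\ref{thm:acute} reads
\[
\ell\asymp1+\big(\E\min\{\|h\|_H : h(s)\ge X_s\text{ for all }s\}\big)^2 .
\]
By Theorem~\ref{thm:width}, $\ell$ also agrees, up to a factor $C\log(e+\ell)$, with
\[
1+\inf\big\{\|h\|_H^2: h>0,\ \E\sup\nolimits_s (X_s)_+/h(s)\le1\big\}.
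\]
The constraint here is an ordinary Gaussian supremum, so chaining on $S$ applies to it.
\end{remark}

\subsection{Proof Strategy}

We borrow one idea from \cite{DGJS}: a Gaussian map into few dimensions can be factored through a Gaussian map into an intermediate space $\R^n$. We take $n\asymp k+\omega$. Factors of the form $C^n$ are then affordable, which makes the volume inequalities of convex geometry available whatever the value of $d$.

In $\R^n$, both $p_k$ and $q_k$ are bounded below by the mean volume of a random shadow of a convex set. For $q_k$ this is a $(k+1)$-dimensional shadow of the truncated cone. For $p_k$ it is a shadow of codimension $k-1$ of the truncated dual cone. The Alexandrov--Fenchel inequality shows that such a mean volume can be read off from a single parallel body, and this produces the infima over $r$. The cancellation set appears when we take the polar of the symmetrized, truncated dual cone.

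It remains to compare covering numbers before and after the embedding. For $p_k$, we use that every small piece of $D$ lies in a translate of a small piece of $K$ near its apex. For $q_k$, the embedding preserves distances above a critical scale, and below that scale the image is at least $(k+1)$-dimensional. The upper bounds follow from counting arguments. The one for $p_k$ must hold in expectation, since atypical embeddings may be much more likely than separation itself.

Theorem~\ref{thm:width} needs a different argument. We construct a Lipschitz map from $\R^d$ into $K^*$ and smooth it until it is nearly affine.

\subsection{Related Literature}

\paragraph{Random networks.} Lower bounds on the probability that a random hyperplane separates two sets drive the results of \cite{DGJS} and of Ghosal, Mahankali, and Sun \cite{GMS}. Liu and Yang \cite{LY} characterize when this probability is positive for unbounded convex sets, and they use eclipses to prove lower bounds on the width of a network. Our results concern the probability itself, for sets with disjoint convex hulls. We do not address the width that a network needs to disentangle other sets.

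\paragraph{Conic geometry.} The numbers $q_k$ are the Grassmann angles of $K$, see \cite{GKZ}. By the conic Crofton formula, they describe the tails of the sequence of intrinsic volumes of $K$. Gordon's theorem \cite{Gor88} gives the sufficient condition $k\gtrsim\omega+\log(1/\eta)$ for $q_k\le\eta$ that is used in \cite{BMR}. Concentration of the intrinsic volumes was proved in \cite{ALMT,MT} and a central limit theorem in \cite{GNP}. These works locate the transition and bound both tails from above. We know of no earlier estimate that gives the order of $\log p_k$ or $\log q_k$ for general cones.

\paragraph{Covering numbers and Gaussian measure.} For symmetric convex sets, the link between Gaussian measure and metric entropy goes back to Kuelbs and Li \cite{KL}; see Mourtada \cite{Mou26} for a recent general characterization. Mourtada \cite{Mou23} also described the sum of the Euclidean intrinsic volumes of a convex body through covering numbers and localized mean widths. Our formula for $q_k$ is a relative of that result for a single index, and the same two ingredients make up the mutual complexity of \cite{DGJS}. The critical scale in its proof is the one familiar from the low $M^*$-estimate \cite{AGM}.

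\paragraph{Mean width and persistence.} Bizeul \cite{Biz} and Paouris and Pathak \cite{PP} recently proved optimal bounds of order $\sqrt{\log d}$ for the normalized mean width of suitably positioned convex bodies in $\R^d$. Theorem~\ref{thm:width} is a dimension-free statement of this type for cones. As in \cite{PP}, our choice of position adapts an idea of Bobkov \cite{Bob}. The persistence problem goes back to Slepian \cite{Sle}. Its order is known for broad classes of stationary processes, see \cite{DM,FFN,FFM}.

\subsection{Overview and Notation}

Section~\ref{sec:main} states the main result. Section~\ref{sec:tools} prepares its proof, which is given in Section~\ref{sec:proof}. Theorem~\ref{thm:width} is proved in Section~\ref{sec:width}, and the remaining statements in Section~\ref{sec:special}.

The symbols $c,C$ stand for positive absolute constants that may differ between occurrences. The relations $\lesssim$, $\asymp$, and $O(\cdot)$ hide only such constants. We write $\|\cdot\|$ for the Euclidean norm, $\#$ for cardinality, $\log_+:=\max\{\log,0\}$, and $\Pi_E$ for the nearest-point projection onto a closed convex set $E$. The standard Gaussian measure is $\gamma$, and $g,g'$ are independent standard Gaussian vectors. The least number of closed balls of radius $\varepsilon$ that cover $T$ is $\N(T,\varepsilon)$. An \emph{$\varepsilon$-packing} is a set whose pairwise distances exceed $\varepsilon$. For $T\subset\R^n$ we use the normalized volume $|T|:=\operatorname{vol}(T)/\operatorname{vol}(\B)$, the support function $h_T$, and the polar $T^\circ:=\{h_T\le1\}$. By Moreau's decomposition, every closed convex cone $K$ satisfies
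\begin{equation}\label{eq:moreau}
\Pi_Ky-y\in K^*,\qquad h_{K\cap\B}(y)=\|\Pi_Ky\|=\dist(y,-K^*).
\end{equation}

\section{Main Result and Covering Profiles}\label{sec:main}

\begin{definition}[Covering profiles]
For a bounded set $T\subset\R^d$, let $\N_k(T)$ be the least number of sets of diameter at most $1$ and mean width at most $\sqrt k$ that cover $T$. With $D$ as in \eqref{eq:D}, define
\[
P_k:=\inf_{r\ge1}\frac{r^{k-1}}{\N(D\cap r\B,1)},\qquad
Q_k:=\inf_{r>0}\frac{\N_k(K\cap r\B)}{r^{k+1}} .
\]
\end{definition}

In words, $P_k$ is small if $D$ grows faster than a $(k-1)$-dimensional set up to some radius. Likewise, $Q_k$ is small if $K$ grows more slowly than a $(k+1)$-dimensional set up to some radius.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C>0$ with the following property.

For every $d$, every pair of sets as in Problem~\ref{prob}, and every $k\ge1$,
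\begin{align}
e^{-C(k+\omega)}P_k&\le p_k\le e^{C(k+\omega)}P_k,\label{eq:mainp}\\
e^{-C(k+\omega)}Q_k&\le q_k\le e^{Ck}\,Q_k.\label{eq:mainq}
\end{align}
Consequently,
\begin{align}
\log(e/p_k)&\asymp\omega+\log(1/P_k)&&\text{if }k\le(\omega+1)/2,\label{eq:below}\\
\log(1/q_k)&\asymp k+\log_+(1/Q_k)&&\text{if }k\ge2\omega.\label{eq:above}
\end{align}
\end{theorem}

The range in \eqref{eq:below} always includes $k=1$. The two sides of \eqref{eq:above} may be infinite together. Since $P_k$ and $Q_k$ appear to the first power in \eqref{eq:mainp} and \eqref{eq:mainq}, the theorem even gives the leading constant of the exponent whenever that exponent is much larger than $k+\omega$.

Our first application determines the dimension in the rare eclipse problem.

\begin{corollary}[Rare eclipse problem]\label{cor:eclipse}
For every $\eta\in(0,\frac12]$,
\[
\min\{k:q_k\le\eta\}\asymp\min\big\{k\ge2\omega: k+\log_+(1/Q_k)\ge\log(1/\eta)\big\}.
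\]
\end{corollary}

The second shows that \eqref{eq:mainp} and \eqref{eq:below} also describe the random ReLU layers of \cite{DGJS}.

\begin{corollary}[Narrow ReLU layers]\label{cor:relu}
Let $\X^-,\X^+\subset R\B$ be convex. Let $\Phi(x)=\sqrt{2/k}\,\operatorname{ReLU}(G_kx+b)$, where $b$ is independent of $G_k$ and uniform on $[-\lambda,\lambda]^k$, and
\[
\lambda\ge2w(\X^+\cup\X^-)+2R\sqrt{2\log(2k/p_k)}.
\]
Then $\Phi(\X^-)$ and $\Phi(\X^+)$ are strictly linearly separable with probability between $4^{-k}p_k/2$ and $p_k$. The upper bound persists if arbitrary further layers are applied after $\Phi$.
\end{corollary}

\begin{remark}[An example and the scope of the result]
(1) \emph{Ellipsoids.} If the classes are two translates of an ellipsoid, then after a rotation $K=\{(s,sy):s\ge0,\ y\in\mathcal E\}$, where $\mathcal E\subset\R^{d-1}$ is a centered ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$. For $r\ge1$,
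\[
\{\tfrac12\}\times\tfrac12(\mathcal E\cap r\B)\subset D\cap r\B\subset[0,1]\times(\mathcal E\cap r\B),
\]
and $D\cap\B=K\cap\B$. The standard width and entropy estimates for ellipsoids give $\omega\asymp1+\sum_i\min\{a_i^2,1\}$ and $\log\N(D\cap r\B,1)=\sum_i\log_+\min\{a_i,r\}+O(\omega)$. Optimizing over $r$, we find
\[
p_k=e^{O(k+\omega)}\prod_{i\ge k}\min\{1,a_i^{-1}\}.
\]
Each additional neuron removes the cost of the longest remaining axis.

(2) \emph{Near the transition.} The ranges in \eqref{eq:below} and \eqref{eq:above} can be widened to $k\le(1-\varepsilon)\omega$ and $k\ge(1+\varepsilon)\omega$, with the same proof and constants depending on $\varepsilon$. For $k=(1+o(1))\omega$ we claim only \eqref{eq:mainp} and \eqref{eq:mainq}.
\end{remark}

\section{Gaussian Images, Shadows, and Cancellation}\label{sec:tools}

\subsection{Gaussian Images}

Let $G\in\R^{n\times d}$ be standard Gaussian, let $T\subset\B$ be nonempty, and let $t\ge0$. By the Chevet--Gordon inequalities \cite{Gor85,Gor88} and Gaussian concentration, each of the following holds with probability at least $1-e^{-t^2/2}$:
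\begin{align}
\sup_{x\in T}\|Gx\|&\le\sqrt n+w(T)+t,\label{eq:G1}\\
\inf_{x\in T}\|Gx\|&\ge\sqrt{n-1}-w(T)-t\qquad\text{(if $T$ consists of unit vectors)},\label{eq:G2}\\
\min_{\|v\|=1}\sup_{x\in T}\ip v{Gx}&\ge w(T)-\sqrt n-t.\label{eq:G3}
\end{align}
For compact convex $T$, \eqref{eq:G3} says that $GT$ contains the centered ball of radius $w(T)-\sqrt n-t$, provided this number is positive. The bounds \eqref{eq:gordon} follow from \eqref{eq:G3} and \eqref{eq:G2}. Integrating the tail in \eqref{eq:G1}, and bounding the Gaussian density on $\R^n$ by its maximum, we also get
\begin{equation}\label{eq:moments}
\E\sup_{x\in T}\|Gx\|^n\le C^n\big(\sqrt n+w(T)\big)^n,\qquad
\Prob(\|g\|\le s\sqrt n)\le(Cs)^n\quad(s>0).
\end{equation}
Finally, $w(MT)\le\|M\|_{\rm op}\,w(T)$ for every matrix $M$, and by Sudakov's inequality an $\varepsilon$-packing of a bounded set $T$ has at most $\exp(Cw^2(T)/\varepsilon^2)$ points \cite[Ch.~7]{Ver}.

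\subsection{Volumes and Shadows}

We use three classical results in $\R^n$, see \cite{AGM,Sch}. The first is the pair of inequalities of Blaschke--Santal\'o and Bourgain--Milman \cite{BM}: every origin-symmetric convex body $T$ satisfies
\begin{equation}\label{eq:santalo}
c^n\le|T|\,|T^\circ|\le1 .
\end{equation}
The second is the Rogers--Shephard inequality $|T-T|\le4^n|T|$ for convex bodies.

For the third, let $T$ be nonempty, compact, and convex. Let $F$ be a uniformly random $j$-dimensional subspace, let $z$ be uniform in $F\cap\B$, and set
\[
\pi_j(T):=\Prob(z\in\Pi_FT),\qquad\pi_0(T):=1 .
\]
This is the mean normalized volume of a $j$-dimensional shadow, and it is positive exactly when $j\le\dim T$. The Steiner--Kubota formula and the Alexandrov--Fenchel inequality state that
\begin{equation}\label{eq:steiner}
|T+\varepsilon\B|=\sum_{j=0}^n\binom nj\pi_j(T)\,\varepsilon^{n-j},\qquad
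\pi_j(T)^2\ge\pi_{j-1}(T)\,\pi_{j+1}(T).
\end{equation}

\begin{lemma}\label{lem:shadow}
Let $T\subset\B\subset\R^n$ be nonempty, compact, and convex, let $1\le j\le n$, and let $a>0$. If $|T-T+2\varepsilon\B|\ge a\varepsilon^{n-j}$ for all $\varepsilon\in(0,1]$, then $\pi_j(T)\ge8^{-n}a$.
\end{lemma}

\begin{proof}
The Rogers--Shephard inequality for $T+\varepsilon\B$ gives $|T+\varepsilon\B|\ge4^{-n}a\varepsilon^{n-j}$. Letting $\varepsilon\to0$ in \eqref{eq:steiner}, we see that $\dim T\ge j$. The ratios $\pi_i/\pi_{i-1}$ are nonincreasing for $1\le i\le\dim T$. Hence $\varepsilon:=\pi_j/\pi_{j-1}$ satisfies $\varepsilon\le\pi_1\le1$, and $\pi_i\varepsilon^{-i}$ is largest at $i=j$. For this $\varepsilon$, \eqref{eq:steiner} gives $|T+\varepsilon\B|\le2^n\pi_j\varepsilon^{n-j}$, and the claim follows.
\end{proof}

\subsection{Local Structure of the Cancellation Set}

If $u\in\inter K^*$ is a unit vector and $x,x'$ are as in \eqref{eq:D}, then $\ip ux\le\ip u{x+x'}\le1$. Therefore
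\begin{equation}\label{eq:DT}
K\cap\B\subset D\subset T_u,
\end{equation}
and $D$ is compact and convex. Although $D$ can be very large, it is locally no more complex than $K\cap\B$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ such that, for every $x_0\in D$:
\begin{enumerate}
\item[(i)] If a matrix $A$ satisfies $\|Ay\|\le L\|y\|$ on $K$, then $\|A(x-x_0)\|\le L(\|x-x_0\|+2)$ for all $x\in D$.
\item[(ii)] For every integer $j\ge1$, a $1$-packing of $D$ has at most $2^{C_0\omega j}$ points in $x_0+2^j\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x_0'\in K$ such that $b:=x_0+x_0'\in K\cap\B$. For $x\in D$ we have $x-x_0=(x+x_0')-b$, where $x+x_0'\in K$ has norm at most $\|x-x_0\|+1$. This proves (i).

It also shows that, for $s\ge1$, the set $D\cap(x_0+s\B)$ lies in a translate of $2s(K\cap\B)$. By Sudakov's inequality, a maximal $(s/2)$-packing of this set has at most $e^{C\omega}$ points. So the set is covered by $e^{C\omega}$ balls of radius $s/2$ with centers in $D$. Applying this $j+1$ times covers $D\cap(x_0+2^j\B)$ by $e^{C\omega(j+1)}$ balls of radius $1/2$. Each of them contains at most one point of a $1$-packing.
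\end{proof}

\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

Let $n:=\lceil C_1(k+\omega)\rceil$ for a sufficiently large absolute constant $C_1$, and let $A:=G_n/\sqrt n$. Let $E\subset\R^n$ be a uniformly random $k$-dimensional subspace, independent of $A$. By rotation invariance, $\ker(\Pi_EA)$ has the same law as $\ker G_k$, so that
\begin{equation}\label{eq:factor}
p_k=\Prob\big(\ker(\Pi_EA)\cap K=\{0\}\big).
\end{equation}
By \eqref{eq:G1} and \eqref{eq:G2}, with probability at least $3/4$,
\begin{equation}\label{eq:good}
\tfrac12\|x\|\le\|Ax\|\le2\|x\|\qquad\text{for all }x\in K.
\end{equation}
We abbreviate $D_r:=D\cap r\B$ and prove the four inequalities in turn.

\subsection{Lower Bound for $p_k$}

Fix $A$ satisfying \eqref{eq:good}. Then $K':=AK$ is a closed, convex, pointed cone, so $T:=(K')^*\cap\B$ has nonempty interior. Let $\varepsilon\in(0,1]$, $r:=1/\varepsilon$, and $M:=T-T+2\varepsilon\B$. By \eqref{eq:moreau},
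\[
h_M(y)=\dist(y,K')+\dist(y,-K')+2\varepsilon\|y\|.
\]
For $y\in M^\circ$ there are therefore $x,x'\in K$ with
\[
\|y-Ax\|+\|y+Ax'\|+2\varepsilon\|y\|\le1 .
\]
It follows that $\|A(x+x')\|\le1$ and $\|Ax\|\le\|y-Ax\|+\|y\|\le r$. By \eqref{eq:good}, $\|x+x'\|\le2$ and $\|x\|\le2r$, which means $x\in2D_r$. We have shown that
\[
M^\circ\subset2AD_r+\B .
\]
Cover $D_r$ by $\N(D_r,1)$ subsets of diameter at most $2$. By Lemma~\ref{lem:local}(i), their images under $A$ have diameter at most $8$. Hence
\[
|M^\circ|\le17^n\N(D_r,1)\le17^nr^{k-1}/P_k .
\]
The left inequality in \eqref{eq:santalo} gives $|M|\ge c^nP_k\varepsilon^{k-1}$. As $\varepsilon\in(0,1]$ was arbitrary, Lemma~\ref{lem:shadow} yields $\pi_{n-k+1}(T)\ge c^nP_k$.

Let $F$ and $z$ be as in the definition of $\pi_{n-k+1}$. The subspace $E:=F^\perp+\R z$ is almost surely $k$-dimensional, and its law is rotation invariant. The relative boundary of $\Pi_FT$ is a null set in $F$. So with probability $\pi_{n-k+1}(T)$ we have $z\in\Pi_F(\inter T)$, and then $E$ contains some $v\in\inter(K')^*$. In that case $\ip v{Ax}>0$ for all nonzero $x\in K$, and the event in \eqref{eq:factor} occurs. Averaging over $A$ gives $p_k\ge c^nP_k$.

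\subsection{Upper Bound for $p_k$}

Fix $r\ge1$. We first condition on an arbitrary $A$ and put
\[
L:=\max\Big\{1,\sup_{x\in K\cap\B}\|Ax\|\Big\},\qquad
T:=\conv\big(\B\cup AD_r\cup(-AD_r)\big).
\]
Write $E=U\R^k$, where $U$ is Haar distributed on the orthogonal group of $\R^n$. Fix a $(1/r)$-net of the unit sphere of $\R^k$ with at most $2k(1+2r)^{k-1}\le C^kr^{k-1}$ points.

Suppose that the event in \eqref{eq:factor} occurs. Then the compact convex set $\Pi_EA\conv(\X^+-\X^-)$ misses the origin, so some unit vector $v\in E$ satisfies $\ip v{Ax}\ge0$ on $K$. For $x\in D$ and $x'$ as in \eqref{eq:D},
\[
0\le\ip v{Ax}\le\ip v{A(x+x')}\le L .
\]
Choose $\theta$ in the net with $\|U\theta-v\|\le1/r$. Then $|\ip{U\theta}{Ax}|\le2L$ for all $x\in D_r$, and hence $U\theta\in2LT^\circ$. For fixed $\theta$, the vector $U\theta$ is uniform on the sphere. Since $2LT^\circ$ is star-shaped, the right inequality in \eqref{eq:santalo} gives
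\[
\Prob_U(U\theta\in2LT^\circ)\le|2LT^\circ|\le\frac{(2L)^n}{|T|}\le\frac{(4L)^n}{|AD_r+\B|}.
\]
Summing over the net and averaging over $A$, we obtain
\begin{equation}\label{eq:negmoment}
p_k\le C^nr^{k-1}\,\E\frac{L^n}{|AD_r+\B|}.
\end{equation}

Let $Y$ be a maximal $1$-packing of $D_r$, so that $N:=\#Y\ge\N(D_r,1)$. Let $Z$ be the number of pairs $(x,y)\in Y^2$ with $\|A(x-y)\|\le2$. The Cauchy--Schwarz inequality for the function $\sum_{x\in Y}\mathbf 1_{Ax+\B}$ gives $N^2\le Z\,|AY+\B|$. The expectation in \eqref{eq:negmoment} is thus at most $N^{-2}\,\E[L^nZ]$.

Let $\|z\|>1$ and $u:=z/\|z\|$. The variable $L':=\sup_{x\in K\cap\B}\|A\Pi_{u^\perp}x\|$ is independent of $Au$. On the event $\|Az\|\le2$ we have $\|Au\|\le2$, and hence $L\le2+L'$. Since $w_K\le\sqrt n$, \eqref{eq:moments} gives $\E L^n\le C^n$ and
\[
\E\big[L^n\mathbf 1_{\{\|Az\|\le2\}}\big]\le\E(2+L')^n\cdot\Prob\big(\|Au\|\le2/\|z\|\big)\le(C/\|z\|)^n .
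\]
Group the pairs $x\ne y$ according to $2^{j-1}<\|x-y\|\le2^j$ and apply Lemma~\ref{lem:local}(ii). As $n\ge C_0\omega+1$,
\[
\E[L^nZ]\le C^nN\Big(1+\sum_{j\ge1}2^{C_0\omega j}\,2^{-(j-1)n}\Big)\le C^nN(1+2^n).
\]
Together with \eqref{eq:negmoment}, this shows $p_k\le C^nr^{k-1}/\N(D_r,1)$. Taking the infimum over $r$ completes the proof of \eqref{eq:mainp}.

\subsection{Upper Bound for $q_k$}

We show that $q_k\le C^k\N_k(K\cap r\B)/r^{k+1}$ for every $r>0$. This is trivial for $r<4$, so let $r\ge4$. Take an optimal cover of $K\cap r\B$, whose cells we may assume closed. Call a cell \emph{far} if it contains a point of norm at least $r/2$.

If $\ker G_k$ contains a ray of $K$, then the segment of this ray between the norms $r/2$ and $r$ meets at least $r/2$ cells, all of them far. By Markov's inequality, it suffices to show that each far cell $T$ meets $\ker G_k$ with probability at most $(C/r)^k$.

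Fix $x_0\in T$ with $\|x_0\|\ge r/2$ and put $u:=x_0/\|x_0\|$. Every $x\in T$ has $\ip ux\ge r/2-1\ge r/4$. If $G_kx=0$ for some $x\in T$, then
\[
\tfrac r4\|G_ku\|\le\|G_k\Pi_{u^\perp}x\|\le L':=\sup_{y\in T}\|G_k\Pi_{u^\perp}(y-x_0)\|.
\]
The variable $L'$ is independent of $G_ku$, and $\Pi_{u^\perp}(T-x_0)$ is a subset of $\B$ with mean width at most $\sqrt k$. By \eqref{eq:moments}, the probability in question is at most $\E\big(CL'/(r\sqrt k)\big)^k\le(C/r)^k$.

\subsection{Lower Bound for $q_k$}

We may assume $Q_k>0$. Let $S:=K\cap\B$ and $W:=S-S\supset S$. The function $s\mapsto w(W\cap s\B)/s$ is continuous and nonincreasing on $(0,\infty)$, and it tends to zero at infinity. Define the critical scale
\[
\rho:=\inf\{s>0:w(W\cap s\B)\le s\sqrt n/8\}.
\]
If $\rho>0$, then $w(W\cap\rho\B)=\rho\sqrt n/8$. For $s>\rho$, the directions $x/\|x\|$ of the points $x\in W$ with $\|x\|\ge s$ lie in $s^{-1}(W\cap s\B)$. Letting $s\downarrow\rho$, we see that the directions of all $x\in W$ with $\|x\|>\rho$ form a set of mean width at most $\sqrt n/8$.

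Apply \eqref{eq:G2} to this set. If $\rho>0$, also apply \eqref{eq:G3} to $\rho^{-1}(W\cap\rho\B)$ and the first $k+1$ rows of $G_n$. For $C_1$ large, we conclude that with probability at least $1/2$ the matrix $A$ satisfies \eqref{eq:good} and the following:
\begin{enumerate}
\item[(a)] $\|Ax\|\ge\|x\|/2$ for all $x\in W$ with $\|x\|>\rho$;
\item[(b)] the projection of $A(W\cap\rho\B)$ onto the first $k+1$ coordinates contains the centered ball of radius $\rho/16$.
\end{enumerate}
Fix such an $A$. We claim that
\begin{equation}\label{eq:packing}
\text{for every $\varepsilon>0$, the set $2AW$ contains an $\varepsilon$-packing of size at least }c^nQ_k\varepsilon^{-(k+1)}.
\end{equation}

Let $s:=\max\{\varepsilon,\rho\}$ and let $Y$ be a maximal $5s$-packing of $S$. The cells $S\cap(y+5s\B)$, $y\in Y$, cover $S$. Each has diameter at most $10s$. Each also lies in a translate of $W\cap5s\B$, and so has mean width at most $5s\sqrt n/8$. After scaling by $r:=\sqrt{k/n}/(10s)$, these cells are admissible for $\N_k(K\cap r\B)$. Since $(n/k)^{(k+1)/2}\le(n/k)^k\le e^n$,
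\[
\#Y\ge Q_kr^{k+1}\ge c^nQ_ks^{-(k+1)}.
\]
If $\varepsilon\ge\rho$, then (a) shows that $A$ maps $Y$ injectively onto an $\varepsilon$-packing, and \eqref{eq:packing} follows.

Suppose that $\varepsilon<\rho$. By (b) and a volume comparison in $\R^{k+1}$, there is a set $Y'\subset W\cap\rho\B$ of at least $(\rho/16\varepsilon)^{k+1}$ points whose images under $A$ are more than $\varepsilon$ apart. Consider the points $A(y+y')\in2AW$ for $(y,y')\in Y\times Y'$. Two of them with the same $y$ are more than $\varepsilon$ apart by the choice of $Y'$. Two with different $y$ differ by $Az$, where $z\in3W$ and $\|z\|>3\rho$. Applying (a) to $z/3$ gives $\|Az\|>3\rho/2>\varepsilon$. We have found an $\varepsilon$-packing of size $\#Y\cdot\#Y'$, which proves \eqref{eq:packing}.

Now let $T:=\frac12AS$, which lies in $\B$ by \eqref{eq:good}. The balls of radius $\varepsilon/2$ around the points in \eqref{eq:packing} are disjoint, so
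\[
|T-T+2\varepsilon\B|\ge4^{-n}\,\big|2AW+\tfrac\varepsilon2\B\big|\ge c^nQ_k\varepsilon^{n-k-1}.
\]
Lemma~\ref{lem:shadow} gives $\pi_{k+1}(T)\ge c^nQ_k$. Let $F$ and $z$ be as in the definition of $\pi_{k+1}$. Then $E:=F\cap z^\perp$ is a uniformly random $k$-dimensional subspace. With probability $\pi_{k+1}(T)$, there is a nonzero $x\in K$ with $\Pi_FAx=2z$, and then $\Pi_EAx=0$. By \eqref{eq:factor}, $q_k\ge c^nQ_k$. This completes the proof of \eqref{eq:mainq}.

\subsection{Conclusion of the Proof}

Let $k\le(\omega+1)/2=1+w_K^2/2$. If $w_K\ge3$, then $\sqrt k\le0.8\,w_K$, and \eqref{eq:gordon} gives $\log(e/p_k)\gtrsim\omega$. If $w_K<3$, this bound is trivial. By \eqref{eq:mainp}, $\log(e/p_k)$ differs from $\log(1/P_k)\ge0$ by $O(\omega)$. These two facts imply \eqref{eq:below}.

Let $k\ge2\omega$. Then $k\ge2$ and $w_K^2\le(k-1)/2$, so \eqref{eq:gordon} gives $\log(1/q_k)\gtrsim k$. Together with \eqref{eq:mainq}, this implies \eqref{eq:above}. \qed

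\section{Proof of the Mean Width Characterization (Theorem~\ref{thm:width})}\label{sec:width}

We need two further tools. The Maurey--Pisier inequality \cite{Pis} states that a smooth Lipschitz map $f$ from $\R^d$ into a finite-dimensional space and a convex function $\varphi$ on that space satisfy
\begin{equation}\label{eq:MP}
\E\varphi\big(f(g)-\E f(g)\big)\le\E\varphi\Big(\frac\pi2\sum_ig_i'\,\partial_if(g)\Big).
\end{equation}
The noncommutative Khintchine inequality \cite{LP} states that, for symmetric matrices $H_i$ and the Schatten norm of order $p\ge2$,
\begin{equation}\label{eq:NCK}
\E\Big\|\sum_ig_iH_i\Big\|_{S_p}\le C\sqrt p\,\Big(\tr\Big[\Big(\sum_iH_i^2\Big)^{p/2}\Big]\Big)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $K\ne\{0\}$ be a closed convex cone and let $Z\colon\R^d\to K^*$ be Lipschitz. Suppose that $J:=I-\nabla Z$ is symmetric with $\|J\|_{\rm op}\le1$ almost everywhere, and that $\E\tr J(g)^2\le\beta$. Put $m:=\E Z(g)$ and $M:=\E\nabla Z(g)$. If $M+mm^{\mathsf T}\succeq I/2$, then $m\in\inter K^*$ and
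\[
w(T_m)\lesssim\sqrt{\log(e+\beta)}.
\]
\end{lemma}

\begin{proof}
If $x\in K$ and $\ip mx=0$, then the nonnegative function $\ip{Z(\cdot)}x$ vanishes. Hence $Mx=0$, and so $x=0$. Thus $m\in\inter K^*$, and $T:=T_m$ is compact. Its support function is nonnegative, vanishes on $-K^*$, and satisfies $h_T(m)\le1$.

\emph{Step 1: Removing $M$.} Let $V:=(M+mm^{\mathsf T})^{-1}$, so that $\|V\|_{\rm op}\le2$. Since $M\succeq0$, we have $\ip{Vm}m\le1$ and therefore $\|Vm\|^2\le2$. The decomposition $g=MVg+\ip{Vm}g\,m$ gives
\begin{equation}\label{eq:step1}
w(T)\le2w(MT)+1 .
\end{equation}

\emph{Step 2: Smoothing.} For $0<s\le1/2$ and a function $f$ on $\R^d$, write $f_s(x):=\E f(sx+\sqrt{1-s^2}\,g')$. By convexity, $Z_s$ takes values in $K^*$. The remainder $\xi(x):=Z_s(x)-m-sMx$ has Gaussian mean zero, and $\nabla\xi=-s(J_s-\E J(g))$. Put $\kappa:=\E\|J_s(g)-\E J(g)\|_{\rm op}$. By \eqref{eq:MP},
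\[
\E h_T(\xi(g))\le\tfrac\pi2\,s\kappa\,w(T).
\]
Applying $h_T$ to the identity $-sMg=-Z_s(g)+m+\xi(g)$ and taking expectations, we get
\begin{equation}\label{eq:step2}
s\,w(MT)\le1+\tfrac\pi2\,s\kappa\,w(T).
\end{equation}

\emph{Step 3: Bounding $\kappa$.} Differentiating the Gaussian kernel gives
\[
\partial_iJ_s(x)=\frac s{\sqrt{1-s^2}}\,\E\big[g_i'\,J(sx+\sqrt{1-s^2}\,g')\big].
\]
Apply Bessel's inequality for the orthonormal system $(g_i')$ to each coordinate of $Jv$, for an arbitrary $v\in\R^d$. This shows
\[
H(x):=\sum_i(\partial_iJ_s(x))^2\preceq2s^2\,(J^2)_s(x)\preceq2s^2I .
\]
For $p\ge2$ it follows that $\E\tr H(g)^{p/2}\le(2s^2)^{p/2-1}\,\E\tr H(g)\le(2s^2)^{p/2}\beta$. Now apply \eqref{eq:MP} to $f=J_s$ and the Schatten norm, and then use \eqref{eq:NCK} and Jensen's inequality. With $p=2\log(e+\beta)$ this yields
\[
\kappa\le C\sqrt p\,s\,\beta^{1/p}\le Cs\sqrt{\log(e+\beta)}.
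\]
Choose $s=c/\sqrt{\log(e+\beta)}$ with $c$ so small that $\pi\kappa\le1/2$. Then \eqref{eq:step1} and \eqref{eq:step2} give $s\,w(T)\le2+s+s\,w(T)/2$, and hence $w(T)\le5/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Note that $\gamma(K^*)=p_1/2=e^{-\ell}$ and $\ell\ge\log2$.

\emph{The bound $\ell\lesssim\Gamma$.} Let $u,\Sigma$ be admissible and put $a:=w(\Sigma T_u)$. By Markov's inequality, $h_{T_u}(\Sigma g)\le2a$ with probability at least $1/2$, and on this event $2au-\Sigma g\in K^*$. The law $\nu$ of $2au-\Sigma g$ therefore has $\nu(K^*)\ge1/2$. By data processing, its relative entropy with respect to $\gamma$ is at least $\ell/2-\log2$. By the formula for Gaussian measures and $\Sigma\preceq I$, this relative entropy is at most $2a^2+\log\det\Sigma^{-1}$.

\emph{The upper bound for acute cones.} Here $K\subset K^*$. By \eqref{eq:moreau}, the map
\[
Z(x):=x+\Pi_K(-x)+\Pi_K(x)
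\]
takes values in $K^*$. The projection $\Pi_K$ is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian is thus symmetric with $0\preceq\nabla\Pi_K\preceq I$ almost everywhere. Hence $J(x)=(\nabla\Pi_K)(-x)-(\nabla\Pi_K)(x)$ has $\|J\|_{\rm op}\le1$ and mean zero, so $M=I$. Gaussian integration by parts and the Gaussian Poincar\'e inequality give
\[
\E\tr J(g)^2\le2\,\E\tr\nabla\Pi_K(g)=2\,\E\|\Pi_Kg\|^2\le2\omega .
\]
Also $\|m\|\le2w_K$. For $u=m/\|m\|$, Lemma~\ref{lem:smooth} yields $w^2(T_u)=\|m\|^2w^2(T_m)\lesssim\omega\log(e+\omega)$. Finally, $\omega\lesssim\ell$ by \eqref{eq:below}.

For $K=[0,\infty)^d$ we have $\ell=d\log2$. Any unit vector $u\in\inter K^*$ has at least $d/2$ coordinates that are at most $\sqrt{2/d}$. Hence $w^2(T_u)\gtrsim d\log(e+d)$, so the logarithm is attained.

\emph{The upper bound in general.} For $\Theta\succeq I$, let $\gamma_\Theta$ be the centered Gaussian measure with covariance $\Theta^{-1}$. The function
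\[
\Psi(\Theta):=-\log\gamma_\Theta(K^*)+\tfrac14\log\det\Theta
\]
is continuous on $\{\Theta\succeq I\}$ and tends to infinity with $\|\Theta\|_{\rm op}$. Let $\Theta$ be a minimizer. Both terms of $\Psi(\Theta)$ are nonnegative, and their sum is at most $\Psi(I)=\ell$. Let $X$ have the law $\gamma_\Theta$ conditioned on $K^*$. For every $v\in\R^d$, the derivative of $\Psi$ at $\Theta$ in the direction $vv^{\mathsf T}$ is
\[
\tfrac12\E\ip vX^2-\tfrac14\ip v{\Theta^{-1}v},
\]
and it is nonnegative by minimality.

Put $\Sigma:=\Theta^{-1/2}$ and $K':=\Sigma K$, so that $(K')^*=\Sigma^{-1}K^*$. Let $\nu$ be the law of $\Sigma^{-1}X$, which is $\gamma$ conditioned on $(K')^*$. We have shown that
\[
\log\det\Sigma^{-1}\le2\ell,\qquad\gamma((K')^*)\ge e^{-\ell},\qquad\int yy^{\mathsf T}\,d\nu(y)\succeq I/2 .
\]

The density of $\nu$ with respect to $\gamma$ is log-concave. By Caffarelli's contraction theorem \cite{Caf}, $\nu$ is the image of $\gamma$ under a $1$-Lipschitz map $Z$ that is the gradient of a convex function. Thus $0\preceq\nabla Z\preceq I$, and we define $J,m,M$ as in Lemma~\ref{lem:smooth}. The change of variables formula holds almost everywhere \cite{McC} and reads
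\[
-\log\gamma((K')^*)=\tfrac12\|Z(x)\|^2-\tfrac12\|x\|^2-\log\det(I-J(x)).
\]
Take expectations, and use $\E\ip g{Z(g)-g}=-\E\tr J(g)$ together with $-t-\log(1-t)\ge t^2/2$ on $[0,1)$. This gives
\[
\ell\ge\tfrac12\E\|Z(g)-g\|^2+\tfrac12\E\tr J(g)^2 .
\]
Hence $\|m\|^2\le2\ell$, and we may take $\beta=2\ell$. By the Gaussian Poincar\'e inequality, $\operatorname{Cov}Z(g)\preceq\E(\nabla Z(g))^2\preceq M$. Therefore $M+mm^{\mathsf T}\succeq I/2$, and Lemma~\ref{lem:smooth} applies to $K'$.

The set $\{y\in K':\ip my\le1\}$ equals $\Sigma T_{\Sigma m}$, where $T_{\Sigma m}$ refers to $K$. For $u=\Sigma m/\|\Sigma m\|$ we conclude that
\[
w^2(\Sigma T_u)=\|\Sigma m\|^2\,w^2(\Sigma T_{\Sigma m})\lesssim\ell\log(e+\ell).\qedhere
\]
\end{proof}

\section{Proofs of the Special Cases and Corollaries}\label{sec:special}

\subsection{Proof of Theorem~\ref{thm:acute}}

If $K$ is acute, then $\|x\|\le\|x+x'\|$ for all $x,x'\in K$. Hence $D\subset\B$ and $P_k=1$, and the claim is \eqref{eq:below}. \qed

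\subsection{Proof of Theorem~\ref{thm:neuron}}

Since $P_1=1/\N(D,1)$, \eqref{eq:below} gives
\begin{equation}\label{eq:p1}
\log(e/p_1)\asymp\omega+\log\N(D,1).
\end{equation}
Let $\mu u$, with $\|u\|=1$, be the point of least norm in $\conv(\X^+-\X^-)$. Then $\ip uz\ge\mu$ on this set. The gap
\[
\Delta(g):=\min_{x\in\X^+}\ip gx-\max_{x\in\X^-}\ip gx
\]
satisfies $\Delta(g)\le\mu\ip gu$. Given $g$, the values of $-\tau$ for which $H[g,\tau]$ $t$-separates the classes form an interval of length $(\Delta(g)-2t)_+$.

\emph{Upper bound.} By the Cauchy--Schwarz inequality, the probability of $t$-separation is at most
\[
\frac\mu{2\lambda}\,\Prob(\Delta(g)>2t)^{1/2}\le\frac\mu{2\lambda}\,\min\big\{p_1,e^{-2t^2/\mu^2}\big\}^{1/2}.
\]
By \eqref{eq:p1}, this is at most $C(\mu/\lambda)e^{-c\Lambda}$.

\emph{Lower bound.} Let $s:=1+2t/\mu$. If $g\in K^*+su$, then $\Delta(g)\ge2t+\mu$. By the Cauchy--Schwarz inequality,
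\[
\gamma(K^*)^2\le\E\big[\mathbf 1_{K^*}(g)\,e^{-s\ip gu-s^2/2}\big]\cdot\E e^{s\ip gu+s^2/2}=\gamma(K^*+su)\,e^{s^2}.
\]
So \eqref{eq:p1} gives $\gamma(K^*+su)\ge e^{-C_2\Lambda}$ for an absolute constant $C_2$. Fix points $x^\pm\in\X^\pm$. The admissible interval for $-\tau$ lies in $[\ip g{x^-},\ip g{x^+}]$. It is thus contained in $[-\lambda,\lambda]$ outside an event of probability $2e^{-\lambda^2/(2R^2)}$, which is at most $\frac12e^{-C_2\Lambda}$ by the assumption on $\lambda$. The probability of $t$-separation is therefore at least $\frac\mu{4\lambda}e^{-C_2\Lambda}$, and the factor $1/4$ can be absorbed because $\Lambda\ge1$.

\emph{Proof of \eqref{eq:crude}.} By \eqref{eq:DT},
\[
K\cap\B\subset D\subset\mu^{-1}\conv\big(\{0\}\cup(\X^+-\X^-)\big).
\]
The last set has mean width at most $C(w(\X^+-\X^-)+R)/\mu$. Sudakov's inequality and $\mu\le2R$ now give the first bound. The same set lies in $(2R/\mu)\B$, so Lemma~\ref{lem:local}(ii) with $x_0=0$ gives the second. \qed

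\subsection{Proof of Corollary~\ref{cor:eclipse}}

Call the two minima $k_0$ and $k_1$, and put $f(k):=k+\log_+(1/Q_k)$. Splitting $G_{jk}$ into $j$ independent blocks shows that $q_{jk}\le q_k^j$. Let $j$ be a large absolute constant. By \eqref{eq:above},
\[
\log(1/q_{jk_1})\ge cjf(k_1)\ge\log(1/\eta),
\]
so $k_0\le jk_1$. Conversely, $p_{k_0}\ge1/2$ and \eqref{eq:gordon} imply $k_0\gtrsim\omega$. Hence $jk_0\ge2\omega$, and \eqref{eq:above} gives
\[
f(jk_0)\ge c\log(1/q_{jk_0})\ge cj\log(1/\eta)\ge\log(1/\eta).
\]
Thus $k_1\le jk_0$. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

For convex classes, an eclipse means that $G_kx^+=G_kx^-$ for some $x^\pm\in\X^\pm$. No subsequent map can distinguish these two points, which proves the upper bound.

Let $g_1,\dots,g_k$ be the rows of $G_k$. By Gaussian concentration and the choice of $\lambda$, for each $i$,
\[
\Prob\Big(\sup_{x\in\X^+\cup\X^-}\ip{-g_i}x>\lambda/2\Big)\le\frac{p_k}{2k}.
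\]
With probability at least $p_k/2$, none of these $k$ events occurs and $G_k$ separates the classes. Independently, all $b_i$ exceed $\lambda/2$ with probability $4^{-k}$. In that case $\Phi(x)=\sqrt{2/k}\,(G_kx+b)$ on both classes, so their images are strictly linearly separable. \qed

\end{document}
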